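# Lattice discretizations of mean-variance problems with many assets

Claude

*Autonomous unpublished manuscript*

**Summary.** Pennanen and Koivu tested integration quadratures on a Markowitz model whose returns are an affine image of the uniform distribution on the unit cube. We ask how many scenarios a lattice rule needs in this model to reproduce the variances of all portfolios of $n$ assets within a fixed relative error $\varepsilon$, as $n\to\infty$. Monte Carlo needs $O(n)$ scenarios. We show that no unshifted or randomly shifted lattice rule, of any rank, does as well. With $\kappa=12e^{2\gamma}/\pi^2$, the best rule with a uniformly random shift needs $(\kappa+o(1))\,n(\log\log\log n)^2/\varepsilon$ scenarios. The best unshifted rule needs between $\kappa+o(1)$ and $4\kappa+o(1)$ times $n(\log\log n)^2/\varepsilon$. A suitably chosen shift restores linear growth: for $\varepsilon<1$, $O(n\varepsilon^{-1}\log^2(2/\varepsilon))$ scenarios suffice. No unproved hypothesis is used.

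*Mathematics Subject Classification (2020):* 65D32, 90C15, 11K36, 60B20

## 1 Introduction

Let $u$ be uniformly distributed in $[0,1)^n$, let $A$ be an invertible $n\times n$ matrix, and let the returns of $n$ assets be
$$r=\bar r+\sqrt{12}\,A\,(u-\tfrac12\mathbf 1).$$
The mean-variance problem is
$$(MP)\qquad \underset{x\in C}{\text{minimize}}\quad E(r\cdot x-\bar r\cdot x)^2\qquad\text{subject to}\quad \bar r\cdot x\ge w,\quad \sum_{j=1}^n x_j\le 1 .$$
Replacing the distribution of $u$ by a quadrature with $\nu$ equally weighted points, and keeping $\bar r$, gives a discretized problem $(MP^\nu)$.

Pennanen and Koivu [15] proved that such discretizations epi-converge, and they used $(MP)$ to compare quadratures because its exact solution is available. With ten assets, they observed errors of order roughly $\nu^{-1}$ for Sobol points and $\nu^{-1/2}$ for Monte Carlo. Lattice rules were among the best methods in their test with thirty assets and a utility objective. Their theory keeps $n$ fixed, so it leaves open a question that arises whenever the model is enlarged: *how many scenarios per asset does a lattice rule need?*

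We call a discretization $\varepsilon$-accurate if its objective has relative error at most $\varepsilon$ at every $x\in\mathbb R^n$. For Monte Carlo the answer is classical. If $n/\nu\to\rho\in(0,1)$, the largest relative error tends almost surely to $2\sqrt\rho+\rho$; see Bai and Yin [1]. For small $\varepsilon$, about $4/\varepsilon^2$ scenarios per asset are therefore enough, however many assets there are.

One would expect a well-chosen lattice rule to do at least as well. This is false for the two usual ways of applying such a rule. For fixed $\varepsilon$ and $n\to\infty$, the least number of scenarios per asset has order $(\log\log n)^2/\varepsilon$ without a shift. With the random shift of Cranley and Patterson [4], it is asymptotic to
$$\frac{12e^{2\gamma}}{\pi^2}\,\frac{(\log\log\log n)^2}{\varepsilon},$$
where $\gamma$ is Euler's constant. If the shift may be chosen, the number is bounded in $n$, and its dependence on small $\varepsilon$ is better than for Monte Carlo.

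Dimension-independent error bounds for lattice rules are usually obtained in weighted spaces, where the importance of the variables decays; see Kuo [10] and, for stochastic programs, Heitsch, Leövey and Römisch [8]. In our problem all variables are equally important, and one point set must serve a whole sphere of integrands. Du and Dick [5] obtain discrepancy bounds polynomial in the dimension for unions of randomly shifted lattices. Correlations between the coordinates of lattice points have been studied in experimental design; see Yuan, Lin and Liu [19] and Wang, Xiao and Xu [18]. Our notion of accuracy is an $L_2$ Marcinkiewicz–Zygmund inequality for linear functions; see Bartel [2] for such inequalities on general point sets. We know of no earlier superlinear lower bound for lattice rules in this problem.

The iterated logarithms are related to Gál's theorem [6] on sums of greatest common divisors, whose sharp form is due to Lewko and Radziwiłł [12]. Those results determine the *largest* correlations that dilates of the sawtooth function can have. We need the *smallest* correlations that can be arranged in a finite group of given size, and the effect of random shifts on them. We borrow Gál's extremal sets, as well as the splitting of frequencies by their largest prime factor used in [12]. The main new steps are a lower bound that applies to every lattice rule, and a localization argument showing that a random shift suppresses all primes beyond $(\log\log\nu)^{1+o(1)}$.

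Section 2 describes the discretizations and states the main theorem. Section 3 proves the lower bounds. Section 4 constructs rank-1 rules for each of the three kinds of shift.

## 2 Lattice discretizations

Let $\mathbb T=\mathbb R/\mathbb Z$. A *lattice rule* with $\nu$ points is a subgroup $\Gamma\subset\mathbb T^n$ of order $\nu$; see Sloan and Joe [16]. Given a *shift* $\Delta\in\mathbb T^n$, its quadrature points are the representatives in $[0,1)^n$ of $g+\Delta$, $g\in\Gamma$. Put
$$\psi(t)=\sqrt{12}\,(\{t\}-\tfrac12),\qquad G_{jk}=\frac1\nu\sum_{g\in\Gamma}\psi(g_j+\Delta_j)\,\psi(g_k+\Delta_k).$$
The objectives of $(MP)$ and $(MP^\nu)$ are $x\cdot AA^Tx$ and $x\cdot AGA^Tx$. Whatever $A$ is, the largest relative error of the objective is the spectral norm
$$\operatorname{err}(\Gamma,\Delta)=\|G-I\| .$$

This is also the worst relative error of the optimal value over all data of the problem. It is clearly an upper bound. Conversely, take $C=\mathbb R^n_+$, $\bar r=(1,0,\dots,0)$ and $w=1$. The only feasible portfolio is then $x=\bar r$, and $A^Tx$ can be any nonzero vector.

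**Definition 1** *Let $\nu_0(n,\varepsilon)$, $\nu_{\rm ran}(n,\varepsilon)$ and $\nu_{\rm opt}(n,\varepsilon)$ be the least number of points of a lattice rule $\Gamma\subset\mathbb T^n$ for which $\operatorname{err}(\Gamma,\Delta)\le\varepsilon$ holds, respectively, for $\Delta=0$, with probability at least $1/2$ for uniformly distributed $\Delta$, and for some $\Delta$.*

**Theorem 2** *Let $\kappa=12e^{2\gamma}/\pi^2\approx3.857$.*

1. *For fixed $\varepsilon>0$ and $n\to\infty$,*
$$(\kappa+o(1))\frac{n(\log\log n)^2}{\varepsilon}\le\nu_0(n,\varepsilon)\le(4\kappa+o(1))\frac{n(\log\log n)^2}{\varepsilon}.$$
2. *For fixed $\varepsilon>0$ and $n\to\infty$,*
$$\nu_{\rm ran}(n,\varepsilon)=(\kappa+o(1))\frac{n(\log\log\log n)^2}{\varepsilon}.$$
3. *There is an absolute constant $C_0$ such that, for all $n$ and all $\varepsilon\in(0,1)$,*
$$n\le\nu_{\rm opt}(n,\varepsilon)\le C_0\,\frac n\varepsilon\log^2\frac2\varepsilon .$$

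*All three upper bounds are achieved by rank-1 rules with a prime number of points.*

In part 2, the best probability of success tends to 0 below the threshold and to 1 above it. We do not determine the constant in part 1 or the optimal dependence on $\varepsilon$ in part 3. Since iterated logarithms grow very slowly, the theorem does not conflict with the good performance of lattice rules in [15].

We write $a\lesssim b$ for $a=O(b)$, and $e_h(t)=e^{2\pi\mathrm iht}$. The letter $p$ denotes a prime, and an integer is *$y$-smooth* if it has no prime factor above $y$. The Fourier coefficients of $\psi$ are
$$\hat\psi(0)=0,\qquad \hat\psi(h)=\frac{\mathrm i\sqrt3}{\pi h}\quad(h\ne0).$$
Let $\psi_H=\sum_{|h|\le H}\hat\psi(h)e_h$.

**Lemma 3** *Let $t$ be uniformly distributed on $\{0,1/D,\dots,(D-1)/D\}$, and let $\delta\in\mathbb T$.*

1. *$E\psi(t+\delta)=\psi(D\delta)/D$ and $E\psi(t+\delta)^2=1+O(D^{-2})$.*
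2. *$|E\psi(t+\delta)e_{-m}(t)|\ge\sqrt3/(\pi m)$ for $0<m<D$.*
3. *If $1\le H\le D$, then $E|(\psi-\psi_H)(t+\delta)|^2\lesssim1/H$. If also $\delta\in[0,1/H]$, then $E|\psi(t+\delta)-\psi_H(t)|^2\lesssim 1/H$.*

*Proof.* The numbers $\{t+\delta\}$ are a cyclic rearrangement of $(i+\{D\delta\})/D$, $0\le i<D$. This gives part 1, and it shows that the modulus in part 2 equals $\sqrt3/(D\sin(\pi m/D))$. For part 3, sum the square of the standard bound
$$|\psi(t)-\psi_H(t)|\lesssim\min\{1,(H\operatorname{dist}(t,\mathbb Z))^{-1}\}.$$
For its last claim, note also that $|\psi(t+\delta)-\psi(t)|\lesssim1/H$ unless $t\ge1-1/H$. □

## 3 Lower bounds for the number of scenarios

When the number of points is small, many small multiples of the coordinates of a rule must coincide. Each coincidence creates a correlation. The proof below finds vectors of small support on which these correlations all have the same sign. They give portfolios whose variance is overestimated.

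**Theorem 4** *Fix $\varepsilon>0$ and $0<c<\kappa/\varepsilon$. For each $n$, let $\Gamma\subset\mathbb T^n$ be a lattice rule with $\nu$ points.*

1. *If $\nu\le cn(\log\log n)^2$ and $\Delta=0$, then $\|G\|>1+\varepsilon$ for all large $n$.*
2. *If $\nu\le cn(\log\log\log n)^2$ and $\Delta$ is uniformly distributed, then $\|G\|>1+\varepsilon$ with probability tending to one.*

*Proof.* Let $Y=\log n$ in case 1 and $Y=\log\log n$ in case 2. Put
$$y=\frac{Y}{\log^3Y},\qquad Q=\prod_{p\le y}p^{\lceil\log^2y\rceil},\qquad H=Q^5 .$$
Then $Q\to\infty$ and $\log Q=o(Y)$. Thus $Q=n^{o(1)}$ in case 1 and $Q=(\log n)^{o(1)}$ in case 2. In both cases,
$$\nu\le(c+o(1))\,n\log^2y. \tag{1}$$

*Step 1: two reductions.* Write the dual group $\hat\Gamma$ additively. Let $z_j\in\hat\Gamma$ be the character $g\mapsto e_1(g_j)$, and let $D_j$ be its order. For uniform $g\in\Gamma$, the coordinate $g_j$ is distributed as in Lemma 3 with $D=D_j$. The matrix $G$ is the Gram matrix of the functions $\psi^j(g)=\psi(g_j+\Delta_j)$ in $L^2(\Gamma)$, so
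$$\|G\|\ge\sum_j|\langle\psi^j,\omega\rangle|^2\qquad\text{for every }\omega\in\hat\Gamma. \tag{2}$$

For the trivial character, the right side is $\sum_j\psi(D_j\Delta_j)^2/D_j^2$. The numerators equal 3 in case 1. In case 2 they are independent and bounded, with mean 1. If more than $\sqrt n$ of the $D_j$ are at most $2QH=n^{o(1)}$, this sum tends to infinity, in probability in case 2. We may therefore assume that
$$J=\{j: D_j>2QH\}\quad\text{satisfies}\quad|J|\ge n-\sqrt n .$$

Suppose that for some $1\le m\le Q$ and some $\omega$, more than $Q^3$ indices $j\in J$ satisfy $mz_j=\omega$. Then (2) and Lemma 3(2) give $\|G\|\ge3Q/\pi^2$ for every shift. We may assume that this does not happen either.

*Step 2: test vectors.* Let $G^H$ be the Gram matrix of the functions $\psi_H(g_j)$, $j\in J$. With brackets denoting indicators,
$$G^H_{jk}=\frac6{\pi^2}\sum_{\sigma=\pm1}\sigma\sum_{1\le h,h'\le H}\frac{[hz_j=\sigma h'z_k]}{hh'} .$$
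Its diagonal entries equal $(6/\pi^2)\sum_{h\le H}h^{-2}=1-o(1)$, and all its entries have modulus at most 1.

Let $F$ be the set of positive divisors of $Q$. For $\omega\in\hat\Gamma$, define $x^\omega\in\mathbb R^J$ by
$$x^\omega_j=\sum_{m\in F}\big([mz_j=\omega]-[mz_j=-\omega]\big).$$
For $j\in J$, the $2|F|$ elements $\pm mz_j$ are distinct. Hence $x_j^\omega\in\{0,\pm1\}$, and $j$ belongs to the support $T_\omega$ of $x^\omega$ for exactly $2|F|$ values of $\omega$. By Step 1, $|T_\omega|\le q:=2Q^4$. Moreover,
$$\sum_\omega x_j^\omega x_k^\omega=2\sum_{\sigma=\pm1}\sigma N_\sigma(j,k),\qquad N_\sigma(j,k)=\#\{(m,m')\in F^2: mz_j=\sigma m'z_k\}.$$

The relations $mz_j=\sigma m'z_k$ and $hz_j=-\sigma h'z_k$ cannot both hold when $m,m'\in F$ and $1\le h,h'\le H$. Indeed, they imply $(hm'+h'm)z_k=0$, whereas $0<hm'+h'm<D_k$. Terms of opposite sign therefore never meet, and
$$\sum_\omega x_j^\omega x_k^\omega G^H_{jk}=\frac{12}{\pi^2}\sum_{\sigma=\pm1}N_\sigma(j,k)\sum_{1\le h,h'\le H}\frac{[hz_j=\sigma h'z_k]}{hh'} . \tag{3}$$

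*Step 3: counting coincidences.* Let $\Omega(h)$ be the number of prime factors of $h$, counted with multiplicity. Let $\mathcal H$ be the set of $y$-smooth $h>\log y$ with $\Omega(h)\le\log y$. Then $\mathcal H\subset F$. By Mertens' theorems,
$$\sum_{h\ge1,\ y\text{-smooth}}\frac1h\sim e^\gamma\log y,\qquad \sum_{h\ge1,\ y\text{-smooth}}\frac{\Omega(h)}h\lesssim\log y\,\log\log y .$$
The integers excluded from $\mathcal H$ contribute $O(\log\log y)$ to the first sum. Thus
$$\Lambda:=\sum_{h\in\mathcal H}\frac1h\sim e^\gamma\log y.$$

For $h,h'\in\mathcal H$, the number of $d$ with $dh,dh'\in F$ is at least
$$\Big(1-\frac{\Omega(h)+\Omega(h')}{\log^2y}\Big)|F|\ge\Big(1-\frac2{\log y}\Big)|F| .$$
If $hz_j=\sigma h'z_k$, each such $d$ contributes a pair to $N_\sigma(j,k)$. The right side of (3) is therefore at least $(1-o(1))(12/\pi^2)|F|R_{jk}$, where
$$R_{jk}=\sum_{\sigma=\pm1}\sum_{h,h'\in\mathcal H}\frac{[hz_j=\sigma h'z_k]}{hh'} .$$

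Consider the function
$$W(\omega)=\sum_{j\in J}\sum_{h\in\mathcal H}\sum_{\sigma=\pm1}\frac{[\sigma hz_j=\omega]}h$$
on the $\nu$ elements of $\hat\Gamma$. It satisfies $\sum W=2|J|\Lambda$ and $\sum W^2=2\sum_{j,k}R_{jk}$. By the Cauchy–Schwarz inequality,
$$\sum_{j,k\in J}R_{jk}\ge\frac{2|J|^2\Lambda^2}\nu .$$
The diagonal terms are $R_{jj}=\sum_{h\in\mathcal H}h^{-2}=o(1)$. Using (3) for $j\ne k$, the value of $G^H_{jj}$ for $j=k$, and then (1), we obtain
$$\frac{\sum_\omega x^\omega\cdot G^Hx^\omega}{\sum_\omega\|x^\omega\|^2}\ge1-o(1)+(1-o(1))\frac{12}{\pi^2}\frac{|J|\Lambda^2}{\nu}\ge1+\frac\kappa c-o(1). \tag{4}$$
The denominator here equals $2|F||J|$.

*Step 4: the shift.* Fix $\rho>0$ with $\kappa/c>\varepsilon+2\rho$. Call $\omega$ *good* if
$$x^\omega\cdot G^Hx^\omega>(1+\varepsilon+\rho)\|x^\omega\|^2 .$$
For large $n$, the good $\omega$ contribute at least $2\rho|F||J|$ to the numerator in (4), and each contributes at most $q^2$. Each $T_\omega$ meets at most $2|F|q$ of the sets $T_{\omega'}$. A greedy choice thus gives at least $\rho|J|/q^3$ good vectors with pairwise disjoint supports.

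Suppose that $\omega$ is good and that $\Delta_j\in[0,1/H]$ for all $j\in T_\omega$. By Lemma 3(3),
$$\Big\|\sum_jx_j^\omega\big(\psi^j(g)-\psi_H(g_j)\big)\Big\|_{L^2(\Gamma)}\lesssim\sqrt{q/H}\,\|x^\omega\|=o(\|x^\omega\|).$$
Hence $\|G\|>1+\varepsilon$ for large $n$. This proves case 1.

In case 2, the conditions on the shift for disjoint supports are independent, and each has probability at least $H^{-q}$. They all fail with probability at most $\exp(-\rho|J|q^{-3}H^{-q})$. This tends to zero because $q\log H=(\log n)^{o(1)}$. □

## 4 Constructing accurate lattice rules

From now on, $\nu>n$ is prime and
$$K=\lfloor(\nu-1)/n\rfloor .$$
We use rank-1 rules $\Gamma=\{iz/\nu:i\in\mathbb Z_\nu\}$ with distinct $z_1,\dots,z_n\in\mathbb Z_\nu^\times$. For a bounded function $\varphi$ on $\mathbb T$, let $B(\varphi)$ be the $\nu\times n$ matrix with entries $\nu^{-1/2}\varphi(iz_j/\nu+\Delta_j)$. Then $G=B(\psi)^*B(\psi)$.

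The vectors $f_r=\nu^{-1/2}(e_r(i/\nu))_i$, $r\in\mathbb Z_\nu$, form an orthonormal basis. The $j$th column of $B(e_h)$ is $e_h(\Delta_j)f_{hz_j}$, so
$$\|B(e_h)\|=1\qquad\text{if }\nu\nmid h. \tag{5}$$
If $\Delta$ is uniformly distributed, the columns $v_j$ of $B(\varphi)$ are independent and
$$Ev_jv_j^*=\sum_h|\hat\varphi(h)|^2f_{hz_j}f_{hz_j}^* .$$
Since the $z_j$ are distinct, both $\|\sum_jEv_jv_j^*\|$ and $E\|v_j\|^2$ are at most
$$\sum_{\nu\nmid h}|\hat\varphi(h)|^2+n\sum_{\nu\mid h}|\hat\varphi(h)|^2. \tag{6}$$

All three constructions split $\psi$ into an absolutely convergent part, which is controlled by the choice of $z$, and a remainder. The choice of $z$ uses a partition argument of Lovász [13].

**Lemma 5** *Let $\varphi=\sum_{\nu\nmid h}c_he_h$ with $\lambda=\sum|c_h|<\infty$. There are distinct $z_1,\dots,z_n\in\mathbb Z_\nu^\times$ such that, for every shift for which $\eta:=\|B(\psi-\varphi)\|\le1$,*
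$$\operatorname{err}(\Gamma,\Delta)\le\frac{\lambda^2}K+O\Big(\Big(1+\frac{\lambda^2}K\Big)(\eta+\nu^{-2})\Big).$$

*Proof.* Give each pair $z\ne z'$ in $\mathbb Z_\nu^\times$ the weight
$$w(z,z')=\sum_{hz\equiv h'z'}|c_hc_{h'}| .$$
The weights are symmetric, and those at any one $z$ sum to at most $\lambda^2$. Partition $\mathbb Z_\nu^\times$ into $K$ classes, possibly empty, so that the total weight of pairs within classes is minimal. The weight between any $z$ and the rest of its class is at most $\lambda^2/K$, since otherwise moving $z$ would lower the total. Take $z_1,\dots,z_n$ from a largest class.

For $j\neq k$, the $(j,k)$ entry of $B(\varphi)^*B(\varphi)$ has modulus at most $w(z_j,z_k)$. The off-diagonal part thus has norm at most $\lambda^2/K$. By Lemma 3(1), the diagonal entries are $1+O(\eta+\nu^{-2})$. Finally,
$$\|G-B(\varphi)^*B(\varphi)\|\le2\eta\|B(\varphi)\|+\eta^2. \qquad\square$$

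For $y<\nu$, let $\psi^{(y)}$ be the part of the Fourier series of $\psi$ with $y$-smooth frequencies. For $\varphi=\psi^{(y)}$, Mertens' theorem gives
$$\lambda^2=\frac{12}{\pi^2}\prod_{p\le y}\Big(1-\frac1p\Big)^{-2}\sim\kappa\log^2y. \tag{7}$$
The problem in Sections 4.2 and 4.3 is to take $y$ as small as possible while keeping the remainder negligible.

### 4.1 Chosen shifts

We use the following form of a theorem of Marcus, Spielman and Srivastava [14, Theorem 1.4]. If $v_j$ are independent, finitely supported random vectors with $\|\sum Ev_jv_j^*\|\le\delta$ and $E\|v_j\|^2\le\delta$, then $\|\sum v_jv_j^*\|\le4\delta$ with positive probability. The original statement assumes $\sum Ev_jv_j^*=I$. This form follows by scaling and adding deterministic vectors.

*Proof of Theorem 2(3).* If $\nu<n$, then $G$ is singular and the error is at least 1. This gives the lower bound.

For the upper bound, apply Lemma 5 to
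$$\varphi=\sum_{|h|\le K^2,\ \nu\nmid h}\hat\psi(h)e_h,$$
for which $\lambda\lesssim\log(2K)$. For $\psi-\varphi$, the quantity (6) is $O(K^{-2}+n\nu^{-2})=O(K^{-2})$. By Carathéodory's theorem, the uniform distribution of each $\Delta_j$ can be replaced by a finitely supported one without changing $Ev_jv_j^*$. Hence some shift has $\|B(\psi-\varphi)\|\lesssim1/K$.

If $K$ exceeds an absolute constant, Lemma 5 now gives $\operatorname{err}\lesssim K^{-1}\log^2K$. Choose $\nu$ by Bertrand's postulate so that $K$ is comparable to a sufficiently large multiple of $\varepsilon^{-1}\log^2(2/\varepsilon)$. □

The obstruction in Theorem 4 comes from the jump of $\psi$, and it can also be removed by the tent transformation $t\mapsto1-|2t-1|$; see Hickernell [9] and, for a discrete version, [18]. This replaces $\psi$ by a function whose Fourier coefficients are $O(h^{-2})$ and have absolute sum $\sqrt3$. Its mean square over any shifted $\nu$-point grid is $1+O(\nu^{-2})$. The proof of Lemma 5, with only the multiples of $\nu$ left in the remainder, then gives a rule whose error is at most $3/K+O(\nu^{-3/2})$ for every shift.

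### 4.2 Unshifted rules

For a Dirichlet character $\chi$, put $L_y(\chi)=\prod_{p\le y}(1-\chi(p)/p)^{-1}$. The next lemma is a variant of Granville and Soundararajan [7, Proposition 2.2], which they attribute in essence to Elliott. We repeat part of their argument because we need a smaller error term.

**Lemma 6** *Fix $a>2$ and let $y=(\log X)^a$. There is $\theta<1$ such that $L(1,\chi)-L_y(\chi)=o(1)$ as $X\to\infty$, uniformly for all but $O(X^\theta)$ primitive characters of modulus at most $X$.*

*Proof.* Let $y_1=\max\{y,(\log X)^{32}\}$. Formula (2.1) of [7], with their parameter $A=4$, gives
$$L(1,\chi)=L_{y_1}(\chi)\big(1+O(1/\log X)\big)$$
with at most $X^{1/2}$ exceptions.

Divide $(y,y_1]$ into $O(\log\log X)$ intervals, each contained in some $(P,2P]$ with $P\ge y$. Let $S(\chi)$ be the sum of $\chi(p)/p$ over one of them, and put $k=\lceil2\log X/\log y\rceil$. Then $S(\chi)^k=\sum_{m\le(2P)^k}a_m\chi(m)$, where
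$$\sum|a_m|^2\le k!\Big(\sum_{P<p\le2P}p^{-2}\Big)^k\le(k/P)^k .$$
The large sieve for primitive characters [7, (2.2)] gives
$$\sum_\chi|S(\chi)|^{2k}\lesssim\big(X^2+(2P)^k\big)(k/P)^k\lesssim(2k)^k .$$

Choose $b\in(0,1)$ with $2(1+2b)<a$. At most $X^{2(1+2b)/a+o(1)}$ characters have $|S(\chi)|>(\log X)^{-b}$ for one of the intervals. For the remaining characters,
$$L(1,\chi)=L_y(\chi)\big(1+O((\log X)^{-b}\log\log X)\big).$$
Since $|L_y(\chi)|\lesssim\log\log X$, the claim follows. □

*Proof of Theorem 2(1).* The lower bound is Theorem 4(1). Let $c>4\kappa/\varepsilon$, and choose $a>2$ with $\kappa a^2/c<\varepsilon$. Put $X=cn(\log\log n)^2$ and $y=(\log X)^a$. By the prime number theorem, there is a prime $\nu\le X$ with $\nu\sim X$ that is not the modulus of an exceptional character in Lemma 6. Choose $z$ by Lemma 5 with $\varphi=\psi^{(y)}$. By (7), $\lambda^2/K\to\kappa a^2/c$. It remains to prove that $\|B(\psi-\psi^{(y)})\|\to0$ when $\Delta=0$.

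The row $i=0$ has norm $\sqrt{3n/\nu}\to0$. The other rows form a submatrix of
$$\big(\nu^{-1/2}(\psi-\psi^{(y)})(iz/\nu)\big)_{i,z\in\mathbb Z_\nu^\times}.$$
The singular values of this matrix are
$$\nu^{-1/2}\Big|\sum_{t\in\mathbb Z_\nu^\times}(\psi-\psi^{(y)})(t/\nu)\,\bar\chi(t)\Big|,$$
one for each character $\chi$ modulo $\nu$. They vanish for even $\chi$. For odd $\chi$, insert the Fourier series, which converges at each $t/\nu$, and evaluate the Gauss sums. The result is
$$\frac{2\sqrt3}\pi\,|L(1,\chi)-L_y(\chi)|=o(1). \qquad\square$$

The factor 4 comes only from the condition $a>2$. It is the square of the familiar factor 2 between the known large values of $L(1,\chi)$ and Littlewood's conditional upper bound; see the introduction of [7].

### 4.3 Randomly shifted rules

Matrix concentration inequalities lose a factor $\log\nu$, so by themselves they only remove frequencies larger than a power of $\log\nu$. We have to remove all frequencies with a prime factor above $(\log\log\nu)^a$, for any $a>1$. To do this, we reduce the norm of a sparse random matrix to a deterministic estimate on small sets of rows.

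Reductions of this kind occur in Bilu and Linial [3] and in Latała and Świątkowski [11], for matrices with independent random signs. Here a whole column depends on a single random variable. We combine the counting of connected sets in [3] with sampling in the manner of Maurey's empirical method.

**Lemma 7** *Let $d$ exceed a sufficiently large absolute constant. Let $B$ be a random complex $\nu\times n$ matrix, $n\le\nu$, with independent columns, such that*

1. *$M=(|B_{rj}|)$ is nonrandom, its entries are at most $1/d$, and it has at most $d$ nonzero entries in each row and column;*
2. *$EB_{rj}\overline{B_{r'j}}=0$ for $r\ne r'$.*

*Suppose that $d^{-1/8}\le b\le1$, and that $\|M^T\mathbf 1_S\|^2\le b^3|S|$ for every set $S$ of at most $s$ rows. Then $\|B\|\lesssim b^{1/4}$ outside an event of probability $O(\nu b^{-1}e^{-bs/4})$.*

*Proof.* For a set $S$ of rows, put $\beta_S=B^T\mathbf 1_S$ and $T(S)=\{j:|\beta_S(j)|\ge b\}$. We first show that, outside an event of the stated probability,
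$$|T(S)|\le b|S|\qquad\text{for all }S. \tag{8}$$

Let $\mathcal G$ be the bipartite graph of the nonzero entries of $M$. Let $\mathcal G^6$ be the graph joining vertices at distance at most 6 in $\mathcal G$. Put $\theta=d^{-1/2}$.

Suppose that (8) fails for some $S$. Pass to a suitable component of the subgraph of $\mathcal G$ induced on $S\cup T(S)$. This does not change $\beta_S(j)$ for the columns $j$ of that component. We obtain a connected set $S\cup T$ with $T\subset T(S)$ and $|T|>bm$, where $m=|S|$. Since
$$b^3m<b^2|T|\le\|M^T\mathbf 1_S\|^2,$$
we have $m>s$.

Each $j\in T$ has at least $bd$ neighbors in $S$. Choose a maximal $T_0\subset T$ whose members have disjoint neighborhoods in $S$. Then $|T_0|\le m/(bd)\le\theta m$. Every vertex of $T$ is within distance 2 of $T_0$, and every vertex of $S$ is within distance 3. Since $S\cup T$ is connected, $T_0\cup S'$ is connected in $\mathcal G^6$ for every $S'\subset S$.

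With $B$ fixed, form $S'$ by keeping each element of $S$ independently with probability $\theta$. For $j\in T$, the variable $\theta^{-1}\beta_{S'}(j)$ has mean $\beta_S(j)$ and variance at most $1/(\theta d)=\theta$. Thus $|\beta_{S'}(j)|<\theta b/2$ has probability at most $4\theta/b^2\le1/8$. By Markov's inequality, some choice of $S'$ satisfies
$$|S'|\le2\theta m,\qquad\#\{j:|\beta_{S'}(j)|\ge\theta b/2\}\ge bm/2. \tag{9}$$
This $S'$ is the set of rows in a nonempty connected subset of $\mathcal G^6$ with at most $3\theta m$ vertices.

We now bound the probability that such an $S'$ exists for a given $m$. The nonrandom graph $\mathcal G^6$ has at most $2\nu$ vertices and degrees at most $2d^6$. It therefore has at most $2\nu(2ed^6)^k$ connected sets of size $k$. For large $d$, the number of candidates for $S'$ is at most
$$4\nu(2ed^6)^{3\theta m}\le4\nu e^{bm/4}.$$

For a fixed candidate with $|S'|\le2\theta m$, the events $|\beta_{S'}(j)|\ge\theta b/2$ are independent. By conditions 1 and 2, their probabilities sum to
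$$\mu\le\frac4{\theta^2b^2}\sum_jE|\beta_{S'}(j)|^2\le\frac{4|S'|}{\theta^2b^2d}\le\frac{8\theta m}{b^2}.$$
Hence $\mu/(bm/2)\le16d^{-1/8}\le e^{-2}$. By Chernoff's bound, (9) has probability at most $e^{-bm/2}$. Summing over the candidates and over $m>s$ proves the assertion about (8).

Assume now that (8) holds. Since $\|\beta_S\|_\infty\le1$ and $\|\beta_S\|_1\le|S|$, we get $\|\beta_S\|^2\le2b|S|$ for all $S$. For a nonnegative vector $x$, let $S_t=\{r:x_r>t\}$, so that $B^Tx=\int_0^\infty\beta_{S_t}\,dt$. For $t<t'$,
$$|\langle\beta_{S_t},\beta_{S_{t'}}\rangle|\le\min\{|S_{t'}|,\,2b|S_t|\}.$$
Use the first bound when $t\le\sqrt b\,t'$ and the second otherwise. This gives
$$\|B^Tx\|^2\le2\big(\sqrt b+2\sqrt b\big)\int_0^\infty t|S_t|\,dt=3\sqrt b\,\|x\|^2 .$$
Splitting a complex vector into four nonnegative parts completes the proof. □

**Proposition 8** *Fix $a>1$, and let $\ell=\lceil\log\log\nu\rceil$ and $y=\ell^a$. If $\Delta$ is uniformly distributed, then $\|B(\psi-\psi^{(y)})\|\to0$ in probability as $\nu\to\infty$ through the primes. The convergence is uniform in $n<\nu$ and in the distinct $z_1,\dots,z_n\in\mathbb Z_\nu^\times$.*

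*Proof.* Let $s$ be the power of two with $\log^2\nu\le s<2\log^2\nu$. For each power of two $H$ with $y/2<H\le s/2$, let $\mathcal R_H$ be the set of integers in $(H,2H]$ that are not $y$-smooth. Put $\varphi_H=\sum_{h\in\mathcal R_H}e_h/h$. Then
$$\psi-\psi^{(y)}=(\psi-\psi_s)-\sum_{|h|>s,\ y\text{-smooth}}\hat\psi(h)e_h+\frac{\mathrm i\sqrt3}\pi\sum_H(\varphi_H-\overline{\varphi_H}). \tag{10}$$

*Step 1: frequencies above $s$.* The matrix Chernoff inequality (see Tropp [17]) implies that independent vectors $v_j\in\mathbb C^\nu$ with $\|v_j\|^2\le\delta$ satisfy
$$E\Big\|\sum v_jv_j^*\Big\|\lesssim\Big\|\sum Ev_jv_j^*\Big\|+\delta\log\nu .$$
By Lemma 3(3) and (6), this gives $E\|B(\psi-\psi_s)\|^2\lesssim s^{-1}\log\nu\to0$.

Put $\tau=1/\log y$. Since $p^\tau\le1+2\tau\log p$ for $p\le y$, Mertens' theorems give
$$\prod_{p\le y}(1-p^{\tau-1})^{-1}\lesssim\log y. \tag{11}$$
By (5), the second term of (10) contributes a matrix of norm
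$$\lesssim s^{-\tau}\sum_{h\ge1,\ y\text{-smooth}}h^{\tau-1}\lesssim s^{-\tau}\log y\to0 .$$

*Step 2: small sets of rows.* In the basis $(f_r)$, the matrix $B(\varphi_H)$ has the entry $e_h(\Delta_j)/h$ at position $(hz_j,j)$ for each $h\in\mathcal R_H$, and zeros elsewhere. It satisfies conditions 1 and 2 of Lemma 7 with $d=H$. Let $M$ be its matrix of moduli, and let $M_S$ be the restriction of $M$ to a set $S$ of at most $s$ rows. We claim that
$$\|M_S\|\le\alpha_H:=C_1H^{-\tau}\sqrt{\ell/y}\,\log y \tag{12}$$
for a constant $C_1$. The proof adapts the majorant argument in [12, Section 7].

Counting closed walks that start in $S$ gives
$$\|M_S\|^{2\ell}\le\operatorname{tr}(M_SM_S^T)^\ell\le s\sum\frac1{h_1\cdots h_\ell\,h_1'\cdots h_\ell'} .$$
The sum is over $h_i,h_i'\in\mathcal R_H$ with $h_1\cdots h_\ell\equiv h_1'\cdots h_\ell'\pmod\nu$. Both products are at most $s^\ell<\nu$, so the congruence is an equality.

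Let $X$ be the completely multiplicative function whose values $X(p)$ are independent and uniform on the unit circle. The last sum equals $E|\sum_{h\in\mathcal R_H}X(h)/h|^{2\ell}$. Such a moment can only increase when the nonnegative coefficients of the $X(h)$ are increased. Every $h\in\mathcal R_H$ has a prime factor in $(y,s]$ and satisfies $1/h\le H^{-\tau}h^{\tau-1}$. The coefficients are therefore dominated by those of $H^{-\tau}UZ$, where
$$U=\sum_{y<p\le s}X(p)p^{\tau-1},\qquad Z=\prod_{p\le s}\big(1-X(p)p^{\tau-1}\big)^{-1}.$$
Since $s^{1/(2\ell)}\lesssim1$, Hölder's inequality gives
$$\|M_S\|\lesssim H^{-\tau}\|U\|_{L^{4\ell}}\|Z\|_{L^{4\ell}} .$$

Put $V=\sum_{p>y}p^{2\tau-2}\lesssim1/y$. Expanding the power gives $E|U|^{4\ell}\le(2\ell)!\,V^{2\ell}$, so $\|U\|_{L^{4\ell}}\lesssim\sqrt{\ell/y}$. By (11), $|Z|\lesssim e^{\operatorname{Re}U}\log y$. Hoeffding's lemma gives $Ee^{4\ell\operatorname{Re}U}\le e^{8\ell^2V}$, and hence $\|Z\|_{L^{4\ell}}\lesssim e^{2\ell V}\log y\lesssim\log y$. This proves (12).

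*Step 3: all rows.* Apply Lemma 7 with $d=H$ and $b=\max\{H^{-1/8},\alpha_H^{2/3}\}$. For large $\nu$, the number $d$ is large and $s^{-1/8}\le b\le1$. The probability that the conclusion fails for some $H$ is
$$O\big(\nu s^{1/8}e^{-s^{7/8}/4}\log s\big)=o(1).$$
Outside this event,
$$\sum_H\|B(\varphi_H)\|\lesssim\sum_H\big(H^{-1/32}+\alpha_H^{1/6}\big)\lesssim y^{-1/32}+(\ell/y)^{1/12}(\log y)^{7/6}.$$
The right side tends to zero because $y=\ell^a$ with $a>1$. Since $\|B(\overline{\varphi_H})\|=\|B(\varphi_H)\|$, all terms of (10) are negligible. □

*Proof of Theorem 2(2).* The lower bound is Theorem 4(2). Let $c>\kappa/\varepsilon$, and choose $a>1$ with $\kappa a^2/c<\varepsilon$. Take a prime $\nu\sim cn(\log\log\log n)^2$ and put $y=\lceil\log\log\nu\rceil^a$. Choose $z$ by Lemma 5 with $\varphi=\psi^{(y)}$; this choice does not depend on the shift. By (7), $\lambda^2/K\to\kappa a^2/c$. By Proposition 8, $\eta\to0$ in probability. Hence $\operatorname{err}(\Gamma,\Delta)\le\varepsilon$ with probability tending to one. □
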